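# SCORE ESTIMATION NOISE ALONE IS A NEARLY OPTIMAL GENERATIVE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a data distribution can a sampler recover from the *error* in a score estimate? We prove that it can recover essentially all of it. Fit Fourier features once, by least squares, to denoising targets at a very small noise level, or even to labels that are independent of the data. Then iterate the resulting deterministic map, starting from uniform noise. Given $M$ examples from a positive Lipschitz density in dimension $D$, the output has total variation error $O(M^{-1/(D+8)}\log M)$, against a minimax rate of $M^{-1/(D+2)}$. For general features refitted at each step, we identify the typical output distribution as the Christoffel function of the training set. It is close to a kernel density estimate whose kernel is the *square* of the feature kernel, and with wavelet features it attains the minimax rate exactly.

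## 1 INTRODUCTION

At small noise levels, the target of denoising score matching (DSM; Vincent, 2011) is almost pure noise. Is the resulting estimation variance only a nuisance?

The manuscript *High variance score function estimates help diffusion models generalize* (henceforth HV) argues that it is not. Using a heuristic path integral calculation, HV proposes that this variance smears each training example with a data-dependent "V kernel". Vastola (2025) develops the proposal further. Neither work shows that the smeared distribution approaches the one that produced the data.

Other work gives variance no useful role. Bertrand et al. (2025) find that removing the randomness of the target does not harm image models (see also Marion & Wu, 2026). Standard sampling guarantees (Chen et al., 2023) and minimax analyses (Oko et al., 2023; Dou et al., 2024) require a small score error. For Langevin sampling in high dimension, even a small error can cause failure (Cao et al., 2026).

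What, then, can variance accomplish by itself? We study the regime in which it dominates everything else. We show that it turns uniform noise into samples from the true data distribution, with nearly optimal sample complexity. This holds for a single trained model and a deterministic sampler, with no average over training runs. It remains true when the mean of the estimator is exactly zero.

Two known facts lie behind the result. First, the variance of a least squares fit is the reciprocal of a Christoffel function, which tracks the density of the inputs (Máté et al., 1991; Lasserre & Pauwels, 2019). Lobel et al. (2023) use regression on random labels to estimate visit counts in this way. Second, a driftless Itô diffusion with diffusivity $1/p$ has stationary density $p$ (Roberts & Stramer, 2002; Engquist et al., 2024). Our contribution is to prove that score-based sampling combines these effects automatically, even with a frozen error field, and to determine the resulting kernel and rates.

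## 2 MATHEMATICAL FORMULATION

**Data and features.** We work on the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. The examples $X_1,\dots,X_M$ are drawn independently from a density $p$. The features $\phi=(\phi_1,\dots,\phi_F)^T$ are real $C^1$ functions. Only their span matters, so we take them orthonormal in $L^2(dx)$. *Fourier features of degree $L$* span the trigonometric polynomials of degree at most $L$ in each coordinate. They have $F=(2L+1)^D$ and $|\phi(x)|^2=F$.

**Denoising score matching.** Let $N$ be a multiple of $M$, and let $Y_1,\dots,Y_N$ list each example $N/M$ times. Draw independent $\epsilon_k\sim\mathcal N(0,I_D)$. At noise level $\sigma$, the linear score estimator of HV is

$$W_\sigma:=\arg\min_{W\in\mathbb R^{D\times F}}\sum_{k=1}^N\big|W\phi(Y_k+\sigma\epsilon_k)-\epsilon_k\big|^2,\qquad \hat s(x):=-\frac1\sigma W_\sigma\phi(x), \tag{1}$$

with ties broken by minimum norm. The weights also make sense at $\sigma=0$, where the labels are independent of the inputs.

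**Sampling.** Start from a uniform $x_0$, and iterate $x_{j+1}=x_j+h\hat s(x_j)+\sqrt{2\vartheta h}\,z_j$ with standard normal $z_j$. For $\vartheta=1$ this is the unadjusted Langevin algorithm. For $\vartheta=0$ it is the Euler update of the probability flow ODE with the noise level held fixed. Writing $h=\delta\sigma$ gives a form that includes $\sigma=0$:

$$x_{j+1}=x_j-\delta\,W_\sigma\phi(x_j)+\sqrt{2\vartheta\delta\sigma}\,z_j \pmod 1,\qquad \delta:=a\sqrt{N/F}. \tag{2}$$

The parameter $a$ sets the length of a step. We write $q_T(\cdot|W_\sigma)$ for the law of $x_T$ given the trained weights.

**The V kernel.** Define

$$K:=\frac1M\sum_m\phi(X_m)\phi(X_m)^T,\qquad V(x,x'):=\frac1F\phi(x)^TK^{-1}\phi(x'),\qquad v(x):=V(x,x). \tag{3}$$

Given data for which $K$ is invertible, the rows of $W_0$ are independent $\mathcal N(0,K^{-1}/N)$ vectors. Hence at $\sigma=0$ the sampler iterates the map

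$$\Phi(x)=x+a\,\xi(x), \tag{4}$$

where the coordinates of $\xi$ are independent centered Gaussian fields with covariance $V$. When the span contains the constants, $v$ is proportional to the V kernel in Eq. 20 of HV.

**Conventions.** $\gamma_s$ is the wrapped Gaussian density with covariance $sI$. The norm $\|\cdot\|_1$ is the total mass of a signed measure, and $\mathrm{TV}$ is half of it. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $D$ and the bound $R$ in the relevant statement.

## 3 GENERATION AND ESTIMATION VARIANCE: INTUITION

A regression is noisy where it has few inputs. With $F$ features, about $Np(x)/F$ labels determine the fit near $x$, so we expect $v(x)\approx1/p(x)$. If the field $\xi$ were redrawn at every step, Eq. 4 would be a random walk whose density approximately obeys

$$\partial_j q=\frac{a^2}{2}\Delta(vq)\approx\frac{a^2}{2}\Delta\Big(\frac qp\Big).$$

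The equilibrium is $q=p$. No force pulls a sample towards the data. The sample moves slowly where data are plentiful and quickly where they are scarce.

For a single trained model, however, $\Phi$ is a fixed map, and it could have attractors unrelated to $p$. The remedy is to make the step $a$ much longer than the correlation length $1/L$ of the field. Then $\Phi$ stretches each small cell over a region of diameter about $a$, and about $Fa^D$ cells contribute to the density at each point. Their fluctuations average out. One application of the fixed map therefore acts on a smooth density almost as the random walk does, and we can iterate until the walk has mixed.

## 4 MAIN THEORETICAL RESULTS

**Theorem 1 (One model fitted to noise generalizes at a nearly minimax rate)** *Let $p$ be $R$-Lipschitz with $1/R\le p\le R$. Use Fourier features, and set*

$$a=M^{-\frac1{D+8}}\log M,\qquad L=\Big\lceil M^{\frac{D+6}{D(D+8)}}\Big\rceil,\qquad T=\Big\lceil M^{\frac2{D+8}}\Big\rceil .$$

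*For all $M\ge2$, all $N$ and $\sigma\ge0$ with $N\sigma^2\le M^{-28}$, and $\vartheta\in\{0,1\}$,*

$$\mathbb E\,\mathrm{TV}\big(q_T(\cdot|W_\sigma),\,p\big)\le C\,M^{-\frac1{D+8}}\log M . \tag{5}$$

*The expectation is over the examples and the training noise.*

See Appendix D for the proof. The expectation is outside the distance, so the bound describes individual trained models. Up to logarithms, accuracy $\varepsilon$ is reached with $\varepsilon^{-(D+8)}$ examples. Every estimator needs order $\varepsilon^{-(D+2)}$ examples on this class when $R>1$ (see, e.g., Yang & Barron, 1999). A memorizing model has error $1$.

The product $N\sigma^2$ plays the role of $N\Delta t$ in HV. That paper takes it large, so that variance is a correction, whereas we take it small. We have not optimized the exponent $28$.

The case $\sigma=0$ isolates the mechanism.

**Corollary 1.1 (Random labels suffice)** *Attach an independent standard normal label to each example, fit the labels once by least squares, and iterate $x\mapsto x-\delta W_0\phi(x)$. Under the assumptions of Theorem 1, the output satisfies Eq. 5. If $W_0$ is replaced by its mean over the labels, which is zero, the output is uniform for every training set.*

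Applying Theorem 1 to $(1-\rho)p+\rho$ removes the lower bound on $p$.

**Corollary 1.2 (Variance recovers the weights of disconnected modes)** *Let $p$ be any $R$-Lipschitz density, and replace each example independently by a uniform point with probability $\rho>0$. Then the left side of Eq. 5 is at most $\rho+C(\rho,R,D)\,M^{-1/(D+8)}\log M$.*

### 4.1 GENERAL FEATURES

HV pays particular attention to estimators that are learned independently for different steps, and to the *typical* distribution $\bar q_T$, obtained by averaging the output law over training randomness with the examples fixed. At $\sigma=0$, we can determine this distribution for general features.

Each step now uses a fresh fit. We allow the features either to be fixed, or to be translated by a fresh uniform vector $U$ for each fit. The symbol $\mathbb E_U$ averages over this translation, if present. The *Christoffel function* of the training set and its normalization are

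$$\Lambda(x):=\frac{1}{\mathbb E_U\,v(x)},\qquad \pi:=\frac{\Lambda}{\int\Lambda}. \tag{6}$$

**Theorem 2 (The typical distribution is the Christoffel function)** *Fix the examples. Suppose that the vector $\phi(x)$ never vanishes and that $K$ is invertible for every translation used. There are constants $c,C$, depending on the features and examples, such that for all $a\in(0,1]$ and all $T$,*

$$\mathrm{TV}(\bar q_T,\pi)\le C\big(a+e^{-ca^2T}\big).$$

Is $\pi$ a kernel density estimate? Call the features *flat* if $\mathbb E_U|\phi(x)|^2=F$ for all $x$. Fourier features are flat, and so is every randomly translated dictionary. For flat features, define

$$G(x,y):=\frac1F\,\mathbb E_U\big(\phi(x)\cdot\phi(y)\big)^2,\qquad \hat p_G(x):=\frac1M\sum_mG(x,X_m). \tag{7}$$

The kernel $G$ is symmetric and nonnegative, and integrates to one in each argument. Write $G_2(x,y):=\int G(x,z)G(z,y)\,dz$.

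**Theorem 3 (The kernel is the square of the feature kernel)** *Suppose that the features are flat and that $K\succeq\lambda I$, with $\lambda>0$, for every translation used. Then $\Lambda\le\hat p_G$ everywhere, and*

$$\mathrm{TV}(\pi,\hat p_G)\le\frac1{\lambda M^2}\sum_{m,n}(G-G_2)(X_m,X_n). \tag{8}$$

For the next result, *wavelet features* are the periodized tensor products of a fixed $C^1$ Daubechies scaling function at a dyadic scale $\ell$, randomly translated. There are $F=\ell^{-D}$ of them.

**Corollary 3.1 (Variance alone attains the minimax rate)** *Let $p$ have $\beta$-Hölder norm at most $R$. Put $\varepsilon=M^{-\beta/(2\beta+D)}$, and use wavelet features with $\ell\asymp M^{-1/(2\beta+D)}$. Assume either*

*(a) $0<\beta\le2$ and $p\ge1/R$; or*

*(b) $0<\beta\le1$, and each example is independently replaced by a uniform point with probability $\varepsilon$.*

*Then $\mathbb E\,\mathrm{TV}(\pi,p)\le C(\beta,R,D)\,\varepsilon$, where the distance is counted as $1$ if some $K$ is singular.*

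See Appendix B for the proofs of these three results.

## 5 INTERPRETING THE KERNEL

### 5.1 THE V KERNEL FOLLOWS A SQUARE ROOT LAW

Since $v\approx1/p$, one application of the V kernel smears an example at $x$ with a bandwidth proportional to $p(x)^{-1/2}$. This is the square root law of Abramson (1982). The leading bias of such smoothing is $\frac{a^2}{2}\Delta(vp)$, which vanishes when $v=1/p$. Least squares produces this bandwidth without being designed to. The same cancellation explains why repeated smoothing converges to the data distribution, whereas repeated smoothing with a constant bandwidth converges to the uniform distribution.

### 5.2 EXAMPLE: BINS

The proof of Theorem 3 does not use smoothness, so it applies to indicators of equal bins. In that case $G_2=G$, the right side of Eq. 8 is zero, and $\pi$ is exactly the histogram.

### 5.3 EXAMPLE: FOURIER FEATURES

If the features span a symmetric set of frequencies $S\subset\mathbb Z^D$, then $G$ is a convolution kernel with Fourier coefficients $|S\cap(S+k)|/|S|$. For a cube of frequencies it is the Fejér kernel. Only *differences* of frequencies enter this formula. A dictionary made of wide bands of high frequencies cannot represent a smooth score, yet its kernel $G$ still passes the low frequencies of the density.

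## 6 DISCUSSION AND CONCLUSION

We showed that the variance of a denoising score estimate carries enough information to generate the data distribution, and that an ordinary score-based update extracts it. In this regime, the question raised by HV has a precise answer: the model performs approximate kernel density estimation, with the squared feature kernel. The results also show that a sampler can be statistically near-optimal when its estimator is fitted to labels that carry no information about the score.

The scope is limited in several ways. (i) The sampler stays at one very small noise level and takes steps much longer than that level. We make no claim about an accurately integrated reverse process, or that this mechanism dominates in image models. (ii) The estimator is linear in fewer than $M$ features, and the constants depend on the dimension. (iii) The exact minimax rate is proved for the typical distribution. For a single model our exponent has $D+8$ in place of $D+2$, and we do not know the best value.

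## REFERENCES

Abramson, I. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10.

Anonymous (HV). High variance score function estimates help diffusion models generalize. Manuscript.

Berman, S. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. AMS* 137.

Bertrand, Q., Gagneux, A., Massias, M., Emonet, R. (2025). On the closed-form of flow matching: generalization does not arise from target stochasticity. arXiv:2506.03719.

Cao, D. Y., Chen, A. Y., Sridharan, K., Wu, Y. (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.

Dou, Z., Kotekal, S., Xu, Z., Zhou, H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.

Engquist, B., Ren, K., Yang, Y. (2024). Sampling with adaptive variance for multimodal distributions. Preprint.

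Konakov, V., Mammen, E. (2000). Local limit theorems for transition densities of Markov chains converging to diffusions. *Probab. Theory Related Fields* 117.

Lasserre, J. B., Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.* 45.

Lobel, S., Bagaria, A., Konidaris, G. (2023). Flipping coins to estimate pseudocounts for exploration in reinforcement learning. *ICML*.

Marion, P., Wu, Y.-H. (2026). Understanding diffusion models requires rethinking (again) generalization. arXiv:2605.06077.

Máté, A., Nevai, P., Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. Math.* 134.

Oko, K., Akiyama, S., Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.

Roberts, G., Stramer, O. (2002). Langevin diffusions and Metropolis–Hastings algorithms. *Methodol. Comput. Appl. Probab.* 4.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

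Vastola, J. (2025). Generalization through variance: how noise shapes inductive biases in diffusion models. *ICLR*.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## A RANDOM WALKS WITH STATE-DEPENDENT VARIANCE

The empirical function $v$ oscillates on scales shorter than one step, so we need an estimate that tolerates rough coefficients. The proof freezes coefficients, as in the parametrix method (Konakov & Mammen, 2000).

**Proposition 4 (Equilibrium is inversely proportional to variance)** *Let $v(x)=v(x,U)$ be a jointly measurable random function with values in $[1/R,R]$. Let $a\in(0,1]$, and suppose that*

$$\mathbb E_U|v(x)-v(x')|\le\eta\,\big(1+|x-x'|/a\big)\quad\text{for all }x,x'. \tag{9}$$

*Let $q_j$ be the density after $j$ steps of the chain $P(x,y)=\mathbb E_U\gamma_{a^2v(x)}(y-x)$, started from the uniform law. Put $\bar v=\mathbb E_Uv$ and $\pi\propto1/\bar v$. If $\eta\le c$, then*

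$$q_j\le C,\qquad\|\nabla q_j\|_1\le C/a,\qquad \mathrm{TV}(q_j,\pi)\le C\eta+Ce^{-ca^2j}.$$

*Proof.* The transition density is bounded above and below, so there is an invariant density $u$. It is a mixture of Gaussians of variance at least $a^2/R$. In particular it is bounded and has a summable Fourier series.

**The invariant density.** For $\zeta\in\mathbb R^D$, put $y=|\zeta|^2/2$ and $m_x(\zeta)=\mathbb E_U(1-e^{-v(x)y})$. Invariance says that

$$\int u(x)\,m_x(a\omega)\,e^{-i\omega\cdot x}dx=0,\qquad\omega\in2\pi\mathbb Z^D. \tag{10}$$

Define

$$b_{x,x'}(\zeta):=\frac{m_x(\zeta)}{m_{x'}(\zeta)}-1=\frac{\mathbb E_U\int_{v(x')}^{v(x)}e^{-sy}ds}{\mathbb E_U\int_0^{v(x')}e^{-sy}ds}.$$

The last expression is also defined at $\zeta=0$, where it equals $\bar v(x)/\bar v(x')-1$. The $n$-th derivative of its numerator in $y$ is at most $R^ne^{-y/R}\,\mathbb E_U|v(x)-v(x')|$ in absolute value. Its denominator is at least $c/(1+y)$ and has bounded derivatives. Thus $b_{x,x'}$ is a Schwartz function, and its inverse Fourier transform satisfies

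$$|\check b_{x,x'}(z)|\le C\,\mathbb E_U|v(x)-v(x')|\,(1+|z|)^{-D-2}.$$

By Poisson summation,

$$\kappa(x,x'):=\sum_\omega b_{x,x'}(a\omega)e^{i\omega\cdot(x'-x)}=\sum_{n\in\mathbb Z^D}a^{-D}\,\check b_{x,x'}\Big(\frac{x'-x+n}{a}\Big).$$

Eq. 9 therefore gives $\int|\kappa(x,x')|\,dx\le C\eta$ for every $x'$.

Now fix $x'$, and consider $\int u(x)\,[1+b_{x,x'}(a\omega)]\,e^{-i\omega\cdot x}dx$. By Eq. 10, it vanishes for $\omega\ne0$. For $\omega=0$ it equals $Z/\bar v(x')$, where $Z=\int u\bar v$. Multiplying by $e^{i\omega\cdot x'}$ and summing over $\omega$ yields

$$u(x')+\int\kappa(x,x')\,u(x)\,dx=\frac Z{\bar v(x')}.$$

Hence $\|u-Z/\bar v\|_\infty\le C\eta\|u\|_\infty$. Since $Z/\bar v\in[R^{-2},R^2]$, for small $\eta$ we obtain $c\le u\le C$. Normalizing gives $\|u-\pi\|_1\le C\eta$.

**Mixing.** We have $P(x,y)\ge R^{-D}\gamma_{a^2/R}(y-x)$. If $\int gu=0$, then

$$\begin{aligned}\|g\|_{L^2(u)}^2-\|Pg\|_{L^2(u)}^2&=\int u(x)\,\mathrm{Var}_{P(x,\cdot)}(g)\,dx\ \ge\ c\big(\|g\|_2^2-\|\gamma_{a^2/R}*g\|_2^2\big)\\&\ge ca^2\,\big\|g-{\textstyle\int} g\big\|_2^2\ \ge\ ca^2\|g\|^2_{L^2(u)},\end{aligned}$$

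where the second line uses Parseval's identity. It follows that $|\int gq_j|=|\int P^jg\,dx|\le Ce^{-ca^2j}\|g\|_\infty$. This proves $\|q_j-u\|_1\le Ce^{-ca^2j}$.

Finally, $q_0\le Cu$ implies $q_j\le Cu\le C$. The gradient bound holds because $q_0$ is constant and every later $q_j$ is a mixture of Gaussians of variance at least $a^2/R$. ∎

## B THE TYPICAL DISTRIBUTION AND ITS KERNEL

### B.1 PROOF OF THEOREM 2

By Eq. 4 and the independence of the fits, $\bar q_T$ is the law of the chain in Proposition 4. By compactness, $v$ is bounded above, bounded away from zero and Lipschitz, uniformly in the translation. So Eq. 9 holds with $\eta=Ca$. The proposition gives the claim for small $a$, and enlarging $C$ covers the remaining values. ∎

### B.2 PROOF OF THEOREM 3

For each $x$, define a measure $\nu_x$ on $[\lambda,\infty)$ by

$$\int g\,d\nu_x=\frac1F\,\mathbb E_U\,\phi(x)^Tg(K)\,\phi(x).$$

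Flatness makes it a probability measure. Its arithmetic mean is $A:=\hat p_G(x)$, and its harmonic mean is $\Lambda=\Lambda(x)$. Expanding the square gives

$$\int\frac{(s-A)^2}{s}\,d\nu_x(s)=\frac A\Lambda\,(A-\Lambda).$$

Therefore $0\le A-\Lambda\le\mathrm{Var}(\nu_x)/\lambda$. Orthonormality of the features gives

$$\int\mathrm{Var}(\nu_x)\,dx=\frac1F\mathbb E_U\,\mathrm{tr}K^2-\int\hat p_G^{\,2}=\frac1{M^2}\sum_{m,n}(G-G_2)(X_m,X_n). \tag{11}$$

Since $\int\Lambda\le1$, both $\pi$ and $\hat p_G$ dominate $\Lambda$. Hence $\mathrm{TV}(\pi,\hat p_G)\le1-\int\Lambda=\int(\hat p_G-\Lambda)$, and Eq. 8 follows. ∎

### B.3 PROOF OF COROLLARY 3.1

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Let the examples be independent draws from a density $f\ge f_{\min}>0$, and put $K_f:=\int\phi\phi^Tf$. For fixed features and $0<t\le1$,

$$\Pr\big[(1-t)K_f\preceq K\preceq(1+t)K_f\big]\ge1-2F\exp\Big(-\frac{t^2Mf_{\min}}{3\sup_x|\phi(x)|^2}\Big). \tag{12}$$

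Take $f=p$ and $f_{\min}=1/R$ in case (a). Take $f=(1-\varepsilon)p+\varepsilon$ and $f_{\min}=\varepsilon$ in case (b). In both cases $\mathrm{TV}(f,p)\le\varepsilon$, $\ell^\beta\asymp\varepsilon$ and $F/M\asymp\varepsilon^2$.

The scaling function has compact support and its integer translates sum to one, so $cF\le|\phi(x)|^2\le CF$. Consequently $G(x,y)=G(x-y)$ is an even probability density, bounded by $CF$ and supported in a ball of radius $C\ell$. The usual bias and variance bounds give

$$\mathbb E\|\hat p_G-f\|_1\le\|G*f-f\|_\infty+\|G\|_2/\sqrt M\le C\varepsilon .$$

The matrix $K$ is $(CF/\ell)$-Lipschitz in the translation. Apply Eq. 12 with $t=1/2$ on a net of translations of size polynomial in $M$. This shows that $K\succeq(f_{\min}/4)I$ for all translations, except with probability $M^Ce^{-c/\varepsilon}\le C\varepsilon$.

The quantity in Eq. 11 is nonnegative for every training set. As operators, $G-G_2\preceq I-G$, because $(I-G)^2\succeq0$. Separating the terms with $m=n$ therefore bounds its expectation by

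$$\frac{G(0)}M+\frac12\iint G(x-y)\big(f(x)-f(y)\big)^2dx\,dy\le C\big(\varepsilon^2+\ell^{2\min(\beta,1)}\big).$$

In both cases this is at most $C\varepsilon f_{\min}$. Theorem 3 completes the proof. ∎

## C ONE STEP OF A FIXED MAP

We write $\Phi_\#q$ for the law of $\Phi(x)$ when $x\sim q$, and $qP:=\mathbb E\,\Phi_\#q$ for its average over the field. The first lemma compares these laws down to a scale $b$, at a cost that is only logarithmic in $b$. It follows the Fourier approach to occupation densities of Berman (1969).

**Lemma 5 (A rough Gaussian map is self-averaging)** *Use Fourier features with $L\ge1$, and suppose $(2R)^{-1}I\preceq K\preceq2RI$. Let $\Phi$ be as in Eq. 4, let $q$ be a fixed density, and let $0<b\le a\le1/2$. Then*

$$\mathbb E\,\big\|\gamma_{b^2}*(\Phi_\#q-qP)\big\|_2^2\le C\,\|q\|_2^2\,\frac{\log(1/b)}{Fa^D}.$$

*Proof.* Note that $c\le v\le C$. Let $r(x,x')=V(x,x')/\sqrt{v(x)v(x')}$. We first show that the integral operator whose kernel is the pointwise power $r^n$ satisfies

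$$\|r^n\|_{\rm op}\le C\,n^{-D/2}/F,\qquad n\ge1. \tag{13}$$

For $n=1$ this follows from $\|V\|_{\rm op}=\|K^{-1}\|/F$. For $n\ge2$, it suffices by Schur's test to bound $\int|r(x,x')|^ndx'$.

We have $\int r^2dx'\le C\,\phi(x)^TK^{-2}\phi(x)/F^2\le C/F$. Also, writing $d(x-x')=\phi(x)\cdot\phi(x')/F$,

$$1-r^2=\min_{t\in\mathbb R}\frac{|K^{-1/2}(\phi(x)-t\phi(x'))|^2}{|K^{-1/2}\phi(x)|^2}\ge c\,(1-d^2)\ge c\min\big(1,L^2|x-x'|^2\big).$$

Since $d$ is a product over coordinates, the last inequality need only be checked in one dimension. There, $1-d(z)^2$ is the average of $1-\cos2\pi(k-k')z$ over $|k|,|k'|\le L$, which is at least $cL^2z^2$ for $|z|\le1/(2L+1)$. For larger $|z|\le1/2$, the formula $d(z)=\sin((2L+1)\pi z)/((2L+1)\sin\pi z)$ gives $|d|\le1/2$.

The region $|x-x'|\le1/L$ thus contributes at most $\int e^{-cnL^2|z|^2}dz\le Cn^{-D/2}/F$. Its complement contributes at most $Ce^{-c(n-2)}/F$. This proves Eq. 13.

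The Fourier coefficient of $\Phi_\#q$ at $\omega$ is $Z_\omega=\int q(x)e^{-i\omega\cdot(x+a\xi(x))}dx$. Put $y=a^2|\omega|^2/2$. The Gaussian characteristic function gives

$$\mathrm{Var}\,Z_\omega=\iint q(x)q(x')\,e^{-i\omega\cdot(x-x')}e^{-y(v(x)+v(x'))}\big(e^{2yV(x,x')}-1\big)\,dx\,dx'.$$

Expand the last factor in powers of $V$. The $n$-th term is the quadratic form of $r^n$ at the function $q\,e^{-i\omega\cdot x}e^{-yv}(2yv)^{n/2}/\sqrt{n!}$. By Eq. 13,

$$\mathrm{Var}\,Z_\omega\le\frac CF\int q^2\sum_{n\ge1}n^{-D/2}\,e^{-2yv}\frac{(2yv)^n}{n!}\,dx\le\frac{C\|q\|_2^2}{F\,(1+a|\omega|)^D}.$$

The last step uses that a Poisson variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. The lemma now follows from Parseval's identity and

$$\sum_\omega e^{-b^2|\omega|^2}(1+a|\omega|)^{-D}\le Ca^{-D}\log(1/b).\qquad∎$$

The second lemma removes the smoothing, and also lets us pass from $\sigma=0$ to $\sigma>0$. It is an integration by parts of the kind familiar from Malliavin calculus. Below, $s_{\min}$ denotes the smallest singular value.

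**Lemma 6 (Pushforwards are stable away from folds)** *Let $\Phi$ be the identity plus a periodic $C^2$ vector field, and let $q$ be a $C^1$ density. Suppose $H\ge1$ bounds both $\|\nabla^2\Phi\|_\infty$ and $\|\nabla q\|_1$. If $0<\tau\le1$ and $w$ is a periodic vector field with $\|w\|_{C^2}\le\tau/2$, then*

$$\|(\Phi+w)_\#q-\Phi_\#q\|_1\le2\int_{\{s_{\min}(\nabla\Phi)\le2\tau\}}q\;+\;CH\tau^{-2}\|w\|_{C^2}.$$

*Proof.* Let $\chi=\min\{1,(s_{\min}(\nabla\Phi)/\tau-1)_+\}$, which is $(CH/\tau)$-Lipschitz. The measure $(1-\chi)q$ contributes at most the first term.

For $s\in[0,1]$, put $\Phi_s=\Phi+sw$. On the support of $\chi$ we have $s_{\min}(\nabla\Phi_s)\ge\tau/2$. So $A_s:=\chi q\,(\nabla\Phi_s)^{-1}w$, extended by zero, is a Lipschitz vector field. The product rule gives $\|\mathrm{div}A_s\|_1\le CH\tau^{-2}\|w\|_{C^2}$. For smooth $g$ with $|g|\le1$,

$$\frac d{ds}\int g(\Phi_s)\,\chi q=\int\nabla(g\circ\Phi_s)\cdot A_s=-\int g(\Phi_s)\,\mathrm{div}A_s .$$

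Integrate over $s$ and take the supremum over $g$. ∎

## D PROOF OF THE MAIN THEOREM

By enlarging $C$, we may assume that $M$ is large. The parameters then satisfy $a\le1/2$, $L\le F\le M$, and

$$\frac{a^2M}F\asymp\log^2M,\qquad\frac{\log L}L\le a,\qquad a^2T\asymp\log^2M,\qquad Fa^D\asymp a^{-6}\log^{D+6}M. \tag{14}$$

### D.1 THE V KERNEL IS THE RECIPROCAL DENSITY

By Eqs. 12 and 14, with probability at least $1-1/M$,

$$(1-a)K_p\preceq K\preceq(1+a)K_p .$$

Fix such a training set. All later expectations are conditional on it. In particular $(2R)^{-1}I\preceq K\preceq2RI$.

The block matrix $\begin{pmatrix}K_p&I\\I&K_{1/p}\end{pmatrix}$ is the Gram matrix of $(\sqrt p\,\phi,\ \phi/\sqrt p)$, so $K_p^{-1}\preceq K_{1/p}$. Together with the Cauchy–Schwarz inequality, this gives

$$\frac1{(G*p)(x)}\le\frac1F\,\phi(x)^TK_p^{-1}\phi(x)\le\big(G*p^{-1}\big)(x).$$

Here $G$ is the Fejér kernel, which has $\int|z|\,G(z)\,dz\le C\log L/L$. Both $p$ and $1/p$ are Lipschitz, so

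$$\|v-1/p\|_\infty\le Ca .$$

Thus Eq. 9 holds with $\eta=Ca$. Let $q_j$ be the densities of the corresponding chain $P$. Proposition 4 and Eq. 14 give

$$q_j\le C,\qquad\|\nabla q_j\|_1\le C/a,\qquad\mathrm{TV}(q_T,p)\le Ca. \tag{15}$$

The $q_j$ depend on the examples but not on the training noise.

### D.2 SMALL-NOISE DSM IS CLOSE TO RANDOM-LABEL REGRESSION

Write $\Phi_\sigma(x)=x-\delta W_\sigma\phi(x)$ and $\Phi=\Phi_0$, using the same $\epsilon_k$ for both. The rows of $\delta W_0$ have covariance $a^2K^{-1}/F$. By Markov's inequality, the event

$$\mathcal B:=\Big\{\|\delta W_0\|\le\sqrt M,\quad\tfrac1N\textstyle\sum_k|\epsilon_k|^2\le M\Big\}$$

has probability at least $1-C/M$. We have $\|\nabla\phi\|_\infty\le CL\sqrt F$ and $\|\phi\|_{C^2}\le CM^{5/2}$. On $\mathcal B$, it follows that $\|\nabla^2\Phi\|_\infty\le CM^3$.

Let $J^{(\sigma)}$ and $K^{(\sigma)}$ be the averages over $k$ of $\epsilon_k\phi^T$ and $\phi\phi^T$, with $\phi$ evaluated at $Y_k+\sigma\epsilon_k$. On $\mathcal B$,

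$$\delta\|J^{(\sigma)}-J^{(0)}\|\le C\sqrt N\sigma M^2,\qquad\|K^{(\sigma)}-K\|\le C\sigma M^{5/2}.$$

Since $\sqrt N\sigma\le M^{-14}$, the matrix $K^{(\sigma)}$ has an inverse of norm at most $C$. The normal equations give

$$W_\sigma-W_0=\big[J^{(\sigma)}-J^{(0)}-W_0(K^{(\sigma)}-K)\big]\big(K^{(\sigma)}\big)^{-1}.$$

Hence $\|\delta(W_\sigma-W_0)\|\le CM^{-11}$, and

$$\|\Phi_\sigma-\Phi\|_{C^2}\le CM^{-17/2}\ \text{ on }\mathcal B,\qquad\sqrt{2\delta\sigma}\le2M^{-7}. \tag{16}$$

### D.3 THE ONE-STEP ERROR

Let $Q$ be the Markov operator of one step of Eq. 2 with the trained weights fixed. Put $b=M^{-7}$ and $\tau=1/M$. For $q=q_j$,

$$\begin{aligned}\|qQ-qP\|_1\le{}&\|qQ-\Phi_\#q\|_1+\|\Phi_\#q-\gamma_{b^2}*\Phi_\#q\|_1\\&+\|\gamma_{b^2}*(\Phi_\#q-qP)\|_1+\|\gamma_{b^2}*qP-qP\|_1 .\end{aligned}$$

The fourth term is at most $Cb/a\le C/M$, by Eq. 15. The third has expectation at most $C\sqrt{\log M/(Fa^D)}$, by Lemma 5.

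For the first two terms, note that $qQ$ and $\gamma_{b^2}*\Phi_\#q$ are averages of $(\Phi+w)_\#q$ over a standard normal $z$. The perturbations are $w=\Phi_\sigma-\Phi+\sqrt{2\vartheta\delta\sigma}\,z$ and $w=bz$, respectively. We discard $\mathcal B^c$ and $\{|z|>\sqrt M\}$ at a cost of $C/M$. By Eq. 16, both perturbations then have $\|w\|_{C^2}\le M^{-6}$. Lemma 6 applies with $H=CM^3$, and its second term is at most $C/M$.

It remains to bound the mass near folds. At a fixed $x$, the rows of $\nabla\Phi(x)$ are independent Gaussian vectors with covariance

$$\frac{a^2}F\,\nabla\phi(x)^TK^{-1}\nabla\phi(x)\succeq ca^2L^2I\succeq cI .$$

Here we used $\nabla\phi^T\nabla\phi=\frac{4\pi^2}3L(L+1)F\,I$. If $s_{\min}(\nabla\Phi(x))\le2\tau$, then some row lies within $2\sqrt D\tau$ of the span of the other rows. Conditioning on the other rows shows that this has probability at most $C\tau$. By Fubini's theorem, the first term of Lemma 6 has expectation at most $C/M$.

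Altogether, for every $j$,

$$\mathbb E\|q_jQ-q_jP\|_1\le C\sqrt{\frac{\log M}{Fa^D}}+\frac CM. \tag{17}$$

### D.4 ITERATING THE SAME MAP

The output law is $q_T(\cdot|W_\sigma)=q_0Q^T$. It satisfies the telescoping identity

$$q_0Q^T-q_0P^T=\sum_{j=0}^{T-1}(q_jQ-q_jP)\,Q^{T-1-j}.$$

For every realization of the weights, $Q$ is a contraction in $\|\cdot\|_1$. We can therefore drop the powers of $Q$ before taking expectations, and the reuse of the same field at every step causes no difficulty. By Eqs. 14 and 17,

$$\mathbb E\|q_0Q^T-q_T\|_1\le CT\Big(a^3(\log M)^{-(D+5)/2}+\frac1M\Big)\le Ca .$$

Adding the bound on $\mathrm{TV}(q_T,p)$ from Eq. 15, and the probability $1/M$ of an atypical training set, proves Eq. 5. ∎
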